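# Feature Collapse from Few Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laurent, von Brecht and Bresson proved that, in a synthetic language task, words playing the same role receive the same representation. Their theorems require infinitely many training sentences per class, and a symmetry assumption that forces every possible concept sequence to be a class. We remove both requirements. For random classes and the empirical risk, we find an explicit threshold $n_\star$ for the number of sentences per class. Above it, every global minimizer is close to their analytical solution. Below it, collapse fails, and for wide networks with diffuse word frequencies we compute by how much. We also prove their conjecture that directional collapse is globally optimal when words have unequal frequencies.

## 1 Introduction

A network can lower its training loss in two ways. It can notice that *leek* and *carrot* are interchangeable and represent them identically. It can also remember that *leek* occurred in one particular training sentence, which requires keeping the two words apart. Laurent, von Brecht and Bresson [1] call the first outcome *feature collapse*. They prove that it occurs in a task where each of $K$ classes is a sequence of $L$ concepts from an alphabet of size $q$.

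Their theorems concern the true risk, where there is nothing to memorize, and their hypotheses force $K=q^L$ (see Section 3). Their experiments display collapse with $1000$ random classes out of $3^{15}$ and five sentences per class. They leave open the problem of quantifying this robustness to under-sampling. We prove the following.

(i) With random classes and more than $n_\star$ sentences per class, all empirical risk minimizers approach the collapsed configurations of [1], with the same constants. With LayerNorm this holds for arbitrary word frequencies. Two sentences per class and polynomially many classes can suffice.

(ii) The threshold is sharp. Below $n_\star$, a constant fraction of the squared norm of the features is spent on separating words of the same concept.

(iii) For the true risk, words collapse exactly without any symmetry of the classes. When $K=q^L$, the frequency-dependent critical points found in [1] are precisely the global minimizers.

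### 1.1 Related works

The closest work is [1], from which we take the task, the networks and the collapsed configurations. The same authors study generalization with fixed features in a related model [2]. *Neural collapse* [3] concerns the last layer and is usually analyzed with unconstrained features [4]. Hong and Ling [5] study its dependence on the data in shallow networks. Du, He and Su [6] show that exact symmetries of the targets pass to the minimizers of a layer-peeled model. Wang [7] relates token embeddings to context distributions at the population level. We know of no earlier finite-sample collapse theorem for the model of [1].

Several of our tools are borrowed. The second moment estimate is the one familiar from the random energy model [8], and is related to soft covering [9]. We combine it with the Gibbs variational inequality, a Metropolis-type normalization and matrix concentration [10]. Theorem 3(i) is the classical symmetry principle for convex problems, also used in [6]. Theorem 4 uses the operator norm certificate of [4], which also appears in the last appendix of [1].

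### 1.2 Limitations

We describe global minimizers, and make no claim about training dynamics or test accuracy. The finite-sample theorems restrict the weight decay to a range that includes the uniform experiment of [1] without LayerNorm. For that network they assume uniform word frequencies. We do not track constants, so the theorems do not certify a particular instance such as $K=1000$.

## 2 A tale of two strategies

There are $q\ge2$ concepts with $s_c$ words each, and $n_w=qs_c$. The word $(\alpha,\beta)$ belongs to concept $\alpha$ and has frequency $\mu_\beta>0$, where $\sum_\beta\mu_\beta=1$. Class $k$ is given by a latent variable $z_k\in[q]^L$. A sentence of this class has words $x_\ell=(z_{k\ell},\beta_\ell)$, with the $\beta_\ell$ drawn independently from $\mu$. The training set contains $n$ independent sentences $x_{k1},\dots,x_{kn}$ from each class.

The weights are embeddings $w_{(\alpha,\beta)}\in\mathbb R^d$ and vectors $u_{k\ell}\in\mathbb R^d$, which form the columns of $W$ and $U$. The two networks assign to class $k$ the scores
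$$h(x)_k=\sum_\ell u_{k\ell}\cdot w_{x_\ell},\qquad h^*(x)_k=\sum_\ell u_{k\ell}\cdot\varphi(w_{x_\ell}).$$
The LayerNorm $\varphi$ projects a nonconstant vector onto $\mathbf 1^\perp$ and rescales it to length $\sqrt d$.

The *empirical risk* is the average cross entropy on the training set, plus $\frac\lambda2(\|W\|_F^2+\|U\|_F^2)$ for $h$ and plus $\frac\lambda2\|U\|_F^2$ for $h^*$, with $\lambda>0$. The *true risk* replaces the average over sentences by an expectation. The rest of this section is heuristic.

### 2.1 The uniform case

Suppose the weights of $h$ have collapsed, and we may spend a little more norm. One option is to enlarge the concept features. The classes that compete with class $k$ resemble it, with a correlation $\rho$ per position. This option therefore improves the relevant margins at rate $1-\rho$.

Another option is to give each word a private feature, and to align $u_{k\ell}$ with the average private feature of the $n$ words seen at position $\ell$ of class $k$. That average has length about $1/\sqrt n$, and the competing classes do not share it. Collapse should therefore win when $1-\rho>1/\sqrt n$.

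### 2.2 The long-tailed case

With unequal frequencies, $h$ gives longer embeddings to frequent words [1]. LayerNorm makes all lengths equal, so the comparison above should apply to $h^*$ for any frequencies. Some words will be too rare to be learned, but in a large training set their total probability is small.

## 3 Theory

**Equiangular vectors.** Let $\Pi=I_q-\mathbf 1\mathbf 1^T/q$. Vectors $f_1,\dots,f_q$ are *equiangular* if their Gram matrix is $\Gamma_*=\frac q{q-1}\Pi$.

**The symmetry assumption.** Theorems 1 and 3 of [1] assume distinct latent variables. Their symmetry assumption implies that exactly $Kq^{-L}\binom Li(q-1)^i$ of these lie at Hamming distance $i$ from $z_k$, for $1\le i\le L$. Summing over $i$ gives $K-1=K(1-q^{-L})$, that is, $K=q^L$.

**Normalized weights.** We treat both networks at once by setting
$$(V,Y)=(W/\varsigma,\ \varsigma U)\ \text{ for }h,\qquad (V,Y)=(\varphi(W)/\sqrt d,\ \sqrt d\,U)\ \text{ for }h^*,$$
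where $\varsigma=\|W\|_F/\sqrt{n_w}$. If $W=0$, take $Y=0$ and any $V$ with $\|V\|_F^2=n_w$.

Write $\pi_{(\alpha,\beta)}=\mu_\beta/q$. The *within-concept variance* is
$$\operatorname{Var}(V)=\sum_{\alpha,\beta}\pi_{(\alpha,\beta)}\Big|v_{(\alpha,\beta)}-\sum_{\beta'}\mu_{\beta'}v_{(\alpha,\beta')}\Big|^2 .$$

**The scale and the threshold.** Define
$$g(s)=\log\frac{1+(q-1)e^{-qs/(q-1)}}q,\qquad \rho(s)=1+g'(s)=1-\frac q{q-1+e^{qs/(q-1)}}.$$
Let $r(s)=\lambda\sqrt{n_wK/L}\;s$ for $h$, and $r(s)=\lambda Ks^2/(2d)$ for $h^*$. For $K\le q^L$, let $t$ be the minimizer on $[0,\infty)$ of
$$\frac1L\log\big(1-Kq^{-L}+Ke^{Lg(s)}\big)+r(s).\tag{1}$$
Up to rescaling, (1) is the function $H$, respectively $H^*$, of [1]. Set
$$\kappa=r'(t),\qquad n_\star=\frac1{(1-\rho(t))^2},\qquad R=\frac{\log K}L .$$

**Definition 1 ($\varepsilon$-Collapse).** The weights are *$\varepsilon$-collapsed* if there are equiangular vectors $f_\alpha$, lying in $\mathbf 1^\perp$ in the case of $h^*$, such that
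$$\sum_{\alpha,\beta}\pi_{(\alpha,\beta)}|v_{(\alpha,\beta)}-f_\alpha|^2\le\varepsilon^2,\qquad \frac1{KL}\sum_{k,\ell}|y_{k\ell}-tf_{z_{k\ell}}|^2\le\varepsilon^2t^2 .$$

Minimizers for $h$ satisfy $\|W\|_F=\|U\|_F$. For minimizers, the case $\varepsilon=0$ is therefore exactly the type-I or type-II configuration of [1], constants included.

### 3.1 Proving collapse

Fix $q$ and $\gamma\in(0,1/2)$. The positive constants $b,c,C$ depend only on these two numbers.

**Assumption 1.** The latent variables are independent and uniform on $[q]^L$. Moreover $2\le K\le q^L$, $d\ge q+2$ and $\gamma\le\kappa\le1-\gamma$. For the network $h$, the frequencies $\mu$ are uniform.

**Theorem 1 (Collapse above the threshold).** *There are constants $b,C$ with the following property. For either network, suppose Assumption 1 holds and $n\ge(1+\gamma)n_\star$. Put*
$$\Delta=\frac L{\log K}\left(K^{-b}+\sqrt{\frac{n_w}{nKL}}\right)\log(n_wKL).$$
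*Then for each $\varepsilon\in(0,1)$, with probability at least $1-C\Delta/\varepsilon^2$, every global minimizer of the empirical risk is $\varepsilon$-collapsed.*

The bound involves neither $d$ nor the smallest word frequency. When $L\asymp\log K$, its second term asks that the number $nKL$ of training tokens exceed $n_w$ by a logarithmic factor. For $h$ this is necessary up to that factor, since unseen words receive the embedding $0$.

If $K\to\infty$ and $L/\log K\to\infty$, then $n_\star\to1$ by Lemma A. So when $n_w$ is polynomial in $L$, it suffices to take $n=2$ and $K$ a large enough power of $L$.

In the uniform experiment of [1] for $h$, one has $\kappa\approx0.283$, $t\approx0.572$ and $n_\star\approx2.11$. This is consistent with the collapse observed there at $n=5$.

To describe the other side of the threshold, let
$$t_n=\frac{q-1}q\log\big(1+q(\sqrt n-1)\big),\qquad u_n=t_n+\sqrt n\,\big(R+g(t_n)\big).$$
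Put $N_n=u_n$ for $h$, and $N_n=\min\{u_n,\ d/(\lambda K\sqrt n)\}$ for $h^*$.

**Theorem 2 (Memorization below the threshold).** *For either network, consider a sequence of instances satisfying Assumption 1, with $\Delta\to0$, $\max_\beta\mu_\beta\le1/2$ and $n\le(1-\gamma)n_\star$. With probability tending to one, the following hold uniformly over the global minimizers of the empirical risk.*

*(i) $\operatorname{Var}(V)\ge c$. In particular, no minimizer is $\varepsilon$-collapsed with $\varepsilon^2<c$.*

*(ii) If also $d\to\infty$ and $\max_\beta\mu_\beta\to0$, then $\operatorname{Var}(V)=1-t_n/N_n+o(1)$.*

Since $t_1=0$, part (ii) says that with one sentence per class the concept means of the features vanish in the limit.

Our last two theorems concern the true risk and do not use Assumption 1. Call a concept *informative* if there is a position at which it occurs in some, but not all, of the latent variables.

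**Theorem 3 (Exact collapse without symmetry).** *Let $z_1,\dots,z_K$, $\mu$ and $\lambda>0$ be arbitrary.*

*(i) At every critical point of the true risk of $h$, $w_{(\alpha,\beta)}=w_{(\alpha,\beta')}$ whenever $\mu_\beta=\mu_{\beta'}$.*

*(ii) Let $d\ge q+2$. At every global minimizer of the true risk of $h^*$, and for every informative $\alpha$, the vector $\varphi(w_{(\alpha,\beta)})$ does not depend on $\beta$.*

Finally, suppose $\lambda^2<Lq^{-L-1}\sum_\beta\mu_\beta^2$. It is shown in [1, Appendix F] that the system
$$\mu_\beta\big(1-\rho(c_0c_\beta)\big)=\frac{q\lambda c_\beta}{Lc_0}\quad(1\le\beta\le s_c),\qquad\sum_{\beta=1}^{s_c}(c_\beta/c_0)^2=Lq^{L-1}\tag{2}$$
has a unique positive solution. Theorem 2 of [1] shows that this solution gives critical points, and their global optimality is conjectured there.

**Theorem 4 (Directional collapse is optimal).** *Suppose $z_1,\dots,z_K$ enumerate $[q]^L$, $d\ge q-1$, and $\lambda$ is as above. The global minimizers of the true risk of $h$ are exactly the weights*
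$$w_{(\alpha,\beta)}=c_\beta f_\alpha,\qquad u_{k\ell}=c_0f_{z_{k\ell}}$$
*with $f_1,\dots,f_q$ equiangular.*

# Appendix

Section A fixes notation and estimates the parameters. Section B shows that a random training set is approximately symmetric, and Section C turns this into a lower bound on the risk. Theorems 1 and 2 are proved in Sections D and E. Theorems 3 and 4 are proved in Section F.

## A Preliminaries and notations

Assumption 1 is in force in Sections A–E. The constants $c,C$ may change from line to line. Put $\delta_0=R\Delta$. We may assume that $\Delta$ is small, so that $K$ is large and $\delta_0\le1$.

### A.1 The normalized problem

For arrays indexed by $(k,\ell)$, write $\langle Y,Y'\rangle=\frac1{KL}\sum y_{k\ell}\cdot y'_{k\ell}$, with associated norm $\|\cdot\|$. Put $N=\|Y\|$. A $K\times K$ matrix acts on arrays through the index $k$. A family $\psi=(\psi_\alpha)_{\alpha\in[q]}$ defines the array $\psi_z=(\psi_{z_{k\ell}})$, and $q\times q$ matrices act on families through $\alpha$.

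Let $\mathcal L(V,Y)$ be the empirical cross entropy of the scores $\sum_\ell y_{k\ell}\cdot v_{x_\ell}$, and set
$$J(V,Y)=\mathcal L(V,Y)/L+r(N).$$
The feasible $V$ are those with $\|V\|_F^2=n_w$ for $h$, and those with unit columns in $\mathbf 1^\perp$ for $h^*$. In both cases
$$\sum_w\pi_w|v_w|^2=\frac1{n_w}\sum_w|v_w|^2=1.\tag{3}$$

For $h^*$ the empirical risk equals $LJ$. For $h$ it is at least $LJ$, with equality when $\|W\|_F=\|U\|_F$, which can be arranged without changing the scores or $N$. Minimizers of the empirical risk therefore give minimizers of $J$.

Decompose $v_{(\alpha,\beta)}=m_0+m_\alpha+\xi_{(\alpha,\beta)}$, with $\sum_{\alpha=1}^qm_\alpha=0$ and $\sum_\beta\mu_\beta\xi_{(\alpha,\beta)}=0$. Writing $\|m\|^2=\frac1q\sum_{\alpha=1}^q|m_\alpha|^2$, we have
$$|m_0|^2+\|m\|^2+\operatorname{Var}(V)=1.\tag{4}$$
Let $\bar\xi_{k\ell}=\frac1n\sum_i\xi_{x_{ki\ell}}$.

### A.2 Channels

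Let $T_s=\rho(s)I_q+(1-\rho(s))\mathbf 1\mathbf 1^T/q$. For a positive $q\times q$ matrix $T$, let $\mathcal I(T)=\frac1q\sum T_{\alpha\alpha'}\log(qT_{\alpha\alpha'})$. Direct computation gives
$$\log\big(q(T_s)_{\alpha\alpha'}\big)=s(\Gamma_*)_{\alpha\alpha'}-s-g(s),\qquad\mathcal I(T_s)=sg'(s)-g(s),\tag{5}$$
$$\|T_s\|_F^2=1+(q-1)\rho(s)^2=e^{g(2s)-2g(s)}.$$

Let $\mathcal E$ be the space of symmetric $q\times q$ matrices $E$ with $E\mathbf 1=0$. Call $T=T_s+E$ *admissible* if $|s|\le t$, $E\in\mathcal E$ and $\|E\|_F\le\varepsilon_0t$, where $\varepsilon_0$ is a small constant. Finally, write
$$\rho=\rho(t),\qquad A=Ke^{Lg(t)},\qquad a_*=A/(1+A).$$

**Lemma A.** *For suitable constants $b,\varepsilon_0>0$:*

*(i) $1-\rho\ge\kappa$, $\ a_*\ge\gamma/2$ and $|a_*(1-\rho)-\kappa|\le K^{-b}$.*

*(ii) $cR\le t\le CR\le C$.*

*(iii) Every admissible $T$ has positive entries, $|\log(qT_{\alpha\alpha'})|\le Ct$, and $\|T\|_F^{2L}/K\le CK^{-2b}$.*

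*Proof.* The derivative of (1) at $0$ is at most $-K/(K+1)+1-\gamma<0$. Hence $t>0$ and
$$\frac{A(1-\rho)}{1-Kq^{-L}+A}=\kappa .$$
This gives $1-\rho\ge\kappa$, so $t\le C$ and $qe^{g(t)}\ge1+c$. Since $L\ge\log_qK$,
$$0\le\kappa-a_*(1-\rho)=\frac{\kappa Kq^{-L}}{1+A}\le(qe^{g(t)})^{-L}\le K^{-c}.$$
This proves (i).

On $[0,t]$ we have $\gamma\le-g'\le1$, so $\gamma tL\le\log(K/A)\le tL$. As $A\ge\gamma/2$, we get $t\le CR$, and $R\le\log q$. For the lower bound, note that
$$(1-a_*)+\rho\ge1-a_*(1-\rho)\ge\gamma .$$
If $\rho\ge\gamma/2$, then $t\ge c\ge c'R$. Otherwise $A\le2/\gamma$, and $tL\ge\log(\gamma K/2)$. This proves (ii).

For small $\varepsilon_0$, the entrywise bounds in (iii) follow from (5) and $t\le C$. For $|s|\le t$ we have $|\rho(s)|\le\rho$, so $\|T\|_F\le(1+\varepsilon_0t)\|T_t\|_F$. Also $g(2t)-g(t)\le-t(1-\rho(2t))\le-ct$. Hence
$$\|T\|_F^{2L}/K\le e^{2\varepsilon_0tL}\,e^{L(g(2t)-g(t))}/A\le Ce^{-(c-2\varepsilon_0)tL}.$$
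Choose $\varepsilon_0\le c/4$ and use (ii). ∎

A minimizer of $J$ satisfies $\kappa(N-t)\le r(N)\le J(V,0)=R$. Therefore
$$N\le Ct.\tag{6}$$

## B Approximate symmetry of a random training set

Fix an admissible $T$. Let
$$\Lambda_{kj}=\prod_\ell qT_{z_{k\ell},z_{j\ell}},\qquad B_{kj}=\mathbf 1_{\{j\ne k\}}\Lambda_{kj}/K,\qquad S_k=\sum_jB_{kj}.$$
Define $P_{kj}=B_{kj}/\max\{1,S_k,S_j\}$ for $j\ne k$, and choose $P_{kk}$ so that each row sums to one. Then $P$ is symmetric, nonnegative and stochastic, so $\|P\|_{op}\le1$.

**Lemma B.** *Let $\delta_0\le\delta\le1$. With probability at least $1-C\delta_0/\delta$, the following hold for all feasible $V$ and all families $\psi,\psi'$ of vectors of length at most $\sqrt q$:*

*(i) $\frac1K\sum_kP_{kk}=O(\delta)$ and $\frac1K\sum_kS_k=1+O(\delta)$.*

*(ii) $\langle\psi_z,\psi'_z\rangle=\frac1q\sum_\alpha\psi_\alpha\cdot\psi'_\alpha+O(\delta)$ and $\|P\psi_z-(T\psi)_z\|=O(\delta)$.*

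*(iii) $\langle\psi_z,\bar\xi\rangle=O(\delta)$, $\ \|\bar\xi\|^2=\operatorname{Var}(V)/n+O(\delta)$ and $\|P\bar\xi\|=O(\delta)$.*

We use Theorem I of [10]. If $X=\sum X_i$ is a sum of independent centered $d_1\times d_2$ matrices, then
$$(\mathbb E\|X\|_{op}^2)^{1/2}\le\sqrt{C_1v}+C_1\big(\mathbb E\max_i\|X_i\|_{op}^2\big)^{1/2},\tag{7}$$
where $v=\max\{\|\mathbb EXX^T\|_{op},\|\mathbb EX^TX\|_{op}\}$ and $C_1=4(1+2\lceil\log(d_1+d_2)\rceil)$.

*Proof.* We bound each error by a random variable of mean $O(\delta_0)$ that does not depend on $V,\psi,\psi'$. Markov's inequality then gives the lemma.

**Step 1: The latent variables.** Let $\chi=\|T\|_F^{2L}/K$, so that $1/K\le\chi\le C\delta_0^2$. Let $\iota^\alpha_{k\ell}=\mathbf 1_{\{z_{k\ell}=\alpha\}}$.

Given $z_k$, both $S_k$ and $(B\iota^\alpha)_{k\ell}$ are sums of independent terms. Their conditional means are $1-1/K$ and $(1-1/K)T_{z_{k\ell},\alpha}$. Since $\mathbb E\Lambda_{kj}^2=\|T\|_F^{2L}$ for $j\neq k$,
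$$\mathbb E(S_k-1)^2\le2\chi,\qquad\mathbb E\big((B\iota^\alpha)_{k\ell}-T_{z_{k\ell},\alpha}\big)^2\le2\chi.\tag{8}$$

Put $e_k=|S_k-1|$ and $e'_k=\sum_{j\ne k}(B_{kj}-P_{kj})$. For $j\ne k$ we have $0\le B_{kj}-P_{kj}\le P_{kj}(e_k+e_j)$. Thus $e'\le e+Pe$ entrywise, and $P_{kk}\le e_k+e'_k$. Using $\|P\|_{op}\le1$ and $\mathbb E\|B\|_F^2\le K\chi$, we obtain
$$\mathbb E\frac1K\sum_k\big((e'_k)^2+P_{kk}^2\big)\le C\chi,\qquad\mathbb E\|P\|_F^2/K\le C\chi.\tag{9}$$
This proves (i).

Since $|((P-B)\iota^\alpha)_{k\ell}|\le e'_k+P_{kk}$ and $\psi_z=\sum_\alpha\psi_\alpha\iota^\alpha$, the second part of (ii) follows from (8) and (9). The first part holds because the empirical frequency of each concept has mean $1/q$ and variance at most $1/(KL)$.

**Step 2: The words.** Let $\tilde\pi_w=\pi_w+1/n_w$ and $\tilde V=V\operatorname{diag}(\tilde\pi)^{1/2}$. By (3), $\|\tilde V\|_F^2=2$. With $\mathbf e_w$ the standard basis of $\mathbb R^{n_w}$, set
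$$\phi(\alpha,\beta)=\frac{\mathbf e_{(\alpha,\beta)}}{\sqrt{\tilde\pi_{(\alpha,\beta)}}}-\sum_{\beta'}\mu_{\beta'}\frac{\mathbf e_{(\alpha,\beta')}}{\sqrt{\tilde\pi_{(\alpha,\beta')}}},\qquad\bar\phi_{k\ell}=\frac1n\sum_i\phi(x_{ki\ell}).$$
Then $\bar\xi_{k\ell}=\tilde V\bar\phi_{k\ell}$. Given the latent variables, the vectors $\phi(x_{ki\ell})$ are independent and centered, with $|\phi|^2\le4n_w$ and $\mathbb E\phi\phi^T\preceq qI$.

The first part of (iii) follows from
$$\mathbb E\Big|\frac1{KL}\sum_{k,\ell}\iota^\alpha_{k\ell}\bar\phi_{k\ell}\Big|^2\le\frac{4n_w}{nKL}.$$

For the second part, let $\Sigma=\frac1{KL}\sum\bar\phi_{k\ell}\bar\phi_{k\ell}^T$, whose terms are unconditionally independent. The error is at most $2\|\Sigma-\mathbb E\Sigma\|_{op}$. For a unit vector $u$, expand $\mathbb E|\bar\phi|^2(\bar\phi\cdot u)^2$ over four sample indices. At most $3n^2$ terms are nonzero, and each is at most $4qn_w/n^4$. So $v\le12qn_w/(n^2KL)$ in (7).

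Given the latent variables, $\mathbb E|\bar\phi|\le2\sqrt{n_w/n}$, and changing one word moves $\bar\phi$ by at most $4\sqrt{n_w}/n$. The bounded differences inequality gives
$$\mathbb P\big(|\bar\phi|\ge(2+s)\sqrt{n_w/n}\big)\le e^{-s^2/8}\qquad(s\ge0).$$
A union bound yields $\mathbb E\max_{k,\ell}|\bar\phi_{k\ell}|^4\le C(n_w\log(KL)/n)^2$. Now (7) gives $\mathbb E\|\Sigma-\mathbb E\Sigma\|_{op}\le C(\delta_0+\delta_0^2)$.

For the third part, $\|P\bar\xi\|=\|\tilde VX\|_F\le\sqrt2\|X\|_{op}$, where
$$X=\frac1{n\sqrt{KL}}\sum_{j,i,\ell}\phi(x_{ji\ell})\,(P\mathbf e_j\otimes\mathbf e_\ell)^T .$$
Given the latent variables, the summands are independent, centered, and of norm at most $2\sqrt{n_w}/(n\sqrt{KL})$. Moreover, conditionally,
$$\mathbb EXX^T\preceq\frac{q\|P\|_F^2}{nK}I,\qquad\mathbb EX^TX\preceq\frac{4n_w}{nKL}\,P^2\otimes I_L .$$
By (7) and (9), $\mathbb E\|X\|_{op}\le C\delta_0$. ∎

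## C Sharp lower bound on the empirical risk

Let $\mathsf h(a)=-a\log a-(1-a)\log(1-a)$.

**Proposition C.** *On the event of Lemma B, for all $a\in[0,1]$, all feasible $V$ and all $Y$,*
$$\frac{\mathcal L(V,Y)}L\ge\frac{\mathsf h(a)}L+a\Big[R-\mathcal I(T)-\big\langle Y,(m-Tm)_z+\bar\xi\big\rangle\Big]-C\delta(t+N).$$

*Proof.* The case $a=0$ is trivial. For a probability vector $p$ with entropy $\mathrm{Ent}(p)$, the Gibbs inequality states that $\log\sum_je^{s_j}\ge\mathrm{Ent}(p)+\sum_jp_js_j$. Apply it to each sentence of class $k$, with $p_{kj}=(1-a)\mathbf 1_{\{j=k\}}+aP_{kj}$. Averaging, and using that $P$ is symmetric and stochastic, gives
$$\mathcal L\ge\frac1K\sum_k\mathrm{Ent}(p_k)-aL\big\langle Y,(I-P)(m_z+\bar\xi)\big\rangle .$$
By Lemma B, $(I-P)(m_z+\bar\xi)$ is within $C\delta$ of $(m-Tm)_z+\bar\xi$.

It remains to bound the entropy. The derivative of $-p\log p$ is at least $-1$ on $(0,1]$, so
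$$-p_{kk}\log p_{kk}\ge-(1-a)\log(1-a)-aP_{kk}.$$
For $j\ne k$ we have $-\log p_{kj}\ge\log(K/a)-\log\Lambda_{kj}$. By Lemma A, $1+\log K+|\log\Lambda_{kk}|\le CtL$. Hence
$$\mathrm{Ent}(p_k)\ge\mathsf h(a)+a\log K-a\sum_jP_{kj}\log\Lambda_{kj}-CtLP_{kk}.$$
Lemma B(i) controls the average of the last term. Lemma B(ii) gives
$$\frac1{KL}\sum_{k,j}P_{kj}\log\Lambda_{kj}=\sum_{\alpha,\alpha'}\langle\iota^\alpha,P\iota^{\alpha'}\rangle\log(qT_{\alpha\alpha'})=\mathcal I(T)+O(\delta t).\qquad∎$$

We now specialize to $a=a_*$ and $T=T_t+E$. Put
$$J_0=\frac{\log(1+A)}L+r(t),\qquad Z=m_z+\sqrt{n_\star}\,\bar\xi .$$
Since $n_\star\le\gamma^{-2}$, Lemma B and (4) give
$$\|Z\|^2=1-|m_0|^2-\Big(1-\frac{n_\star}n\Big)\operatorname{Var}(V)+O(\delta).\tag{10}$$
The coefficient of $\operatorname{Var}(V)$ changes sign at the threshold.

By (5) and Taylor's formula,
$$-\mathcal I(T)\ge g(t)+t(1-\rho)-\frac tq\langle E,\Gamma_*\rangle_F-C\|E\|_F^2 .$$
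We also have
$$m-Tm=(1-\rho)m-Em,\qquad\mathsf h(a_*)+a_*\log A=\log(1+A),\qquad r(N)\ge r(t)+\kappa(N-t).$$
Insert these in Proposition C, and replace $a_*(1-\rho)$ by $\kappa$ using Lemma A(i). In view of (6), every minimizer satisfies
$$J\ge J_0+\kappa\big(N-\langle Y,Z\rangle\big)+a_*\Big[\langle Y,(Em)_z\rangle-\frac tq\langle E,\Gamma_*\rangle_F\Big]-C\|E\|_F^2-C\delta t.\tag{11}$$

## D Proof of Theorem 1

Let $\eta$ be a small constant multiple of $\varepsilon$, and take $\delta=\eta^2t\le1$. We may assume $\delta\ge\delta_0$, since otherwise the theorem is vacuous.

Apply Lemma B to $T_t+E$ for $E=0$ and for $E=\pm\eta tE_i$, where $(E_i)$ is an orthonormal basis of $\mathcal E$. All these events hold together with probability at least $1-C\Delta/\eta^2$. We work on their intersection, and let $(V,Y)$ be any minimizer.

**Step 1: An upper bound.** Take equiangular vectors in $\mathbf 1^\perp$, and consider the competitor with features $f_\alpha$ and linear weights $tf_z$. By (5), a sentence of class $k$ has loss $\log(1+AS_k)$, where $S_k$ is built from $T_t$. Concavity and Lemma B(i) give
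$$J(V,Y)\le J_0+C\delta/L\le J_0+C\delta t.\tag{12}$$

**Step 2: Collapse within concepts.** Comparing (12) with (11) for $E=0$ gives $N-\langle Y,Z\rangle\le C\delta t$. Write $Y=N\hat Y$ with $\|\hat Y\|=1$. Then
$$2\big(N-\langle Y,Z\rangle\big)=N\big(\|\hat Y-Z\|^2+1-\|Z\|^2\big).$$
Now use (10), together with $1-n_\star/n\ge c$ and $\|Z-m_z\|^2\le\operatorname{Var}(V)+C\delta$. We find
$$N\big(\|\hat Y-m_z\|^2+|m_0|^2+\operatorname{Var}(V)\big)\le C\delta t,\qquad N-\langle Y,Z\rangle\ge-C\delta t.\tag{13}$$

**Step 3: Angles and scale.** Let $M=[m_1\cdots m_q]$ and $\Gamma=M^TM\in\mathcal E$. By (6) and (13), $\|Y-Nm_z\|\le Ct\sqrt\delta$. With Lemma B(ii), this gives
$$\langle Y,(Em)_z\rangle=\frac Nq\langle E,\Gamma\rangle_F+O\big(\|E\|_F\,t\sqrt\delta\big).$$
For $E=\pm\eta tE_i$, inequalities (11)–(13) now yield $\langle E,N\Gamma-t\Gamma_*\rangle_F\le C\eta^2t^2$. Hence
$$\|N\Gamma-t\Gamma_*\|_F\le C\eta t .$$

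Taking traces gives $\big|N\|m\|^2-t\big|\le C\eta t$. As $\|m\|\le1$, we get $N\ge t/2$. The three terms in parentheses in (13) are therefore $O(\eta^2)$. By (4), $\|m\|^2=1-O(\eta^2)$, and so
$$N=t(1+O(\eta)),\qquad\|\Gamma-\Gamma_*\|_F=O(\eta).$$

In particular $\Gamma$ is invertible on the range of $\Pi$. With the inverse taken there, $F=M\Gamma^{-1/2}\Gamma_*^{1/2}$ satisfies $F^TF=\Gamma_*$ and $\|F-M\|_F=O(\eta)$. Its columns are equiangular. They lie in the range of $M$, hence in $\mathbf 1^\perp$ for $h^*$. By (13), the weights are $C\eta$-collapsed with respect to these columns. ∎

## E Proof of Theorem 2

The hypotheses and Lemma A give
$$n\le\gamma^{-2},\qquad c\le t\le C,\qquad L\to\infty,\qquad\kappa\le1-\rho\le\frac{1-\gamma/2}{\sqrt n}.\tag{14}$$
Note that $r(s)$ equals $\kappa s$ for $h$ and $\kappa s^2/(2t)$ for $h^*$. We use Lemma B with $\delta=\sqrt{\delta_0}\to0$. All estimates below hold with probability tending to one.

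### E.1 Weights that memorize

Let $\nu=\max\{2\max_\beta\mu_\beta,\ 1/\lfloor(d-q)/2\rfloor\}$, so that $\nu\le1$.

**Lemma D.** *For deterministic $x,\sigma\in[0,C]$ with $x+\sigma>0$,*
$$\min J\le\big(R+g(x)-\sigma/\sqrt n+C\nu\sigma^2\big)_++r(x+\sigma)+o(1).$$

*Proof.* Choose equiangular $f_\alpha\in\mathbf 1^\perp$. Split $[s_c]$ greedily into blocks whose masses lie in $[\nu,3\nu]$. There are at most $\lfloor(d-q)/2\rfloor$ blocks. We can therefore assign them mutually orthogonal planes, all orthogonal to $\mathbf 1$ and to the $f_\alpha$.

No word carries more than half the mass of its block, so the frequencies in a block are the side lengths of a closed, possibly flat, polygon in its plane. The directions of the sides are unit vectors $o_\beta$ with
$$\sum_\beta\mu_\beta o_\beta=0,\qquad\sum_{\beta,\beta'}\mu_\beta\mu_{\beta'}(o_\beta\cdot o_{\beta'})^2\le3\nu .$$

Let $\bar o_{k\ell}$ be the average of $o_\beta$ over the $n$ training words at $(k,\ell)$. Define
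$$v_{(\alpha,\beta)}=\frac{\sqrt x\,f_\alpha+\sqrt\sigma\,o_\beta}{\sqrt{x+\sigma}},\qquad y_{k\ell}=\sqrt{x+\sigma}\,\big(\sqrt x\,f_{z_{k\ell}}+\sqrt{\sigma n}\,\bar o_{k\ell}\big).$$
This $V$ is feasible, and $\|Y\|=x+\sigma+o(1)$ by Chebyshev's inequality.

On a training sentence of class $k$ with indices $\beta_\ell$, class $j$ receives the score
$$s_j=\sum_\ell\big(x\,f_{z_{j\ell}}\cdot f_{z_{k\ell}}+\sigma\sqrt n\;\bar o_{j\ell}\cdot o_{\beta_\ell}\big).$$
For $j=k$ this equals $L(x+\sigma/\sqrt n)+D$, with $\mathbb E|D|\le C\sqrt L$. For $j\ne k$, the terms $\sigma\sqrt n\,\bar o_{j\ell}\cdot o_{\beta_\ell}$ are bounded and centered, with variance at most $3\nu\sigma^2$. They are independent across $\ell$ and independent of the latent variables. Therefore
$$\mathbb E\sum_{j\ne k}e^{s_j}\le\exp\big(L(R+x+g(x)+C\nu\sigma^2)\big).$$

Put $u=R+g(x)-\sigma/\sqrt n+C\nu\sigma^2$. The loss of the sentence has the form $\log(1+e^{Lu-D}Q)$, with $Q\ge0$ and $\mathbb EQ\le1$. This is at most $Lu_++|D|+Q$. Average over the sentences, divide by $L$, and apply Markov's inequality. ∎

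### E.2 Failure of collapse

Take $x=t-\omega$ and $\sigma=(1-\gamma/4)\omega$, where $\omega>0$ is a small constant. By (14),
$$g(x)-\frac\sigma{\sqrt n}+C\nu\sigma^2\le g(t)-\frac{\gamma\omega}{4\sqrt n}+C\omega^2\le g(t).$$
Also $(R+g(t))_+\le\frac1L\log(1+A)$ and $r(x+\sigma)\le r(t)-c$. Lemma D thus gives $\min J\le J_0-c+o(1)$.

By (6) and (11) with $E=0$, every minimizer has $\|Z\|\ge1+c$. By (10), $\operatorname{Var}(V)\ge c$. This proves (i).

### E.3 Determining the variance

Now $\nu\to0$. Let $G(s)=s+\sqrt n\,(R+g(s))$. Since $1-\rho(t_n)=1/\sqrt n$, the function $G$ attains its minimum $u_n$ at $t_n$. Moreover $G''\ge c$ on $[-t,t]$.

By (14), $t-t_n\ge c$. Since $R+g(t)=\frac1L\log A\ge-o(1)$, it follows that $u_n\ge t_n+c$. For $h^*$ we also have $d/(\lambda K\sqrt n)=t/(\kappa\sqrt n)\ge t$. So $t_n+c\le N_n\le C$ for both networks.

Define
$$\Theta(u,N)=\frac{(u-N)_+}{\sqrt n}+r(N),\qquad\Psi(u)=\min_{N\ge0}\Theta(u,N)=\int_0^{u_+}\min\{r'(s),n^{-1/2}\}\,ds .$$
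Then $\Psi'\ge c$ on $[u_n,\infty)$. The function $\Theta(u_n,\cdot)$ is minimized at $N_n$, and
$$\Theta(u_n,N)\ge\Psi(u_n)+c(N-N_n)^2\qquad(0\le N\le C).\tag{15}$$
For $h$ this holds because its two slopes are bounded away from zero by (14). For $h^*$ it holds by strong convexity.

Lemma D with $x=t_n$ and $\sigma=N_n-t_n$ gives $\min J\le\Psi(u_n)+o(1)$.

Let $(V,Y)$ be a minimizer, and put
$$Z'=m_z+\sqrt n\,\bar\xi,\qquad e=N-\langle Y,Z'\rangle,\qquad\hat x=\langle Y,m_z\rangle .$$
Lemma B gives $\|Z'\|^2=1-|m_0|^2+o(1)$, so $e\ge-o(1)$.

For deterministic $s$ with $|s|\le t$, apply Proposition C with $T=T_s$ and $a\in\{0,1\}$. Using (5) and $\langle Y,\bar\xi\rangle=(N-e-\hat x)/\sqrt n$, we obtain
$$J\ge\Theta(u(s),N)-o(1),\qquad u(s)=G(s)+G'(s)(\hat x-s)+e .$$
Comparison with the upper bound forces $u(s)\le u_n+o(1)$.

The choice $s=t_n$ gives $e=o(1)$, and then (15) gives $N=N_n+o(1)$. The choices $s=t_n\pm\omega$, together with $G(s)\ge u_n$, give $|\hat x-t_n|\le\omega+o(1)$ for every small fixed $\omega>0$. Thus $\hat x=t_n+o(1)$.

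Finally,
$$\|Y/N-Z'\|^2=\|Z'\|^2-1+2e/N=-|m_0|^2+o(1),$$
so both $|m_0|$ and $\|Y/N-Z'\|$ are $o(1)$. By Lemma B, $\hat x=N\|m\|^2+o(1)$. Hence $\|m\|^2=t_n/N_n+o(1)$, and (4) proves (ii). ∎

## F Proofs of Theorems 3 and 4

### F.1 Proof of Theorem 3

(i) For fixed $U$, the true risk is strictly convex in $W$. At a critical point, $W$ is therefore its unique minimizer. Exchanging the embeddings of two equally frequent words of one concept preserves the risk, so these embeddings coincide.

(ii) Let $(V,Y)$ be the normalized weights of a minimizer, and let $\bar v_\alpha=\sum_\beta\mu_\beta v_{(\alpha,\beta)}$. As $d\ge q+2$, there is a unit vector $o\in\mathbf 1^\perp$ orthogonal to every $\bar v_\alpha$. Obtain $Y'$ from $Y$ by removing the components along $o$. For any choice of signs, set
$$v'_{(\alpha,\beta)}=\bar v_\alpha+e_\alpha o,\qquad e_\alpha=\pm\sqrt{1-|\bar v_\alpha|^2}.$$

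On class $j$, the scores of $(V',Y')$ are the expected scores of $(V,Y)$. By Jensen's inequality and $\|Y'\|\le\|Y\|$, every such $(V',Y')$ is a minimizer. Let $p_{jk}>0$ be the softmax probability it assigns to class $k$ on class $j$. This does not depend on the signs. Stationarity in $y'_{k\ell}$ along $o$ gives
$$\sum_j\big(p_{jk}-\mathbf 1_{\{j=k\}}\big)e_{z_{j\ell}}=0 .$$

Let $\alpha$ be informative. Choose $k,\ell$ such that $\alpha$ occurs at position $\ell$ in some class, but $z_{k\ell}\ne\alpha$. Flipping the sign of $e_\alpha$ and subtracting the two identities gives $e_\alpha\sum_{j:z_{j\ell}=\alpha}p_{jk}=0$. Hence $|\bar v_\alpha|=1$. An average of unit vectors with positive weights has unit length only if the vectors are all equal. ∎

### F.2 Proof of Theorem 4

The unregularized true risk is a convex function $\mathcal F$ of $W^TU\in\mathbb R^{n_w\times KL}$. Let $(W_0,U_0)$ be as in the statement, with $F=[f_1\cdots f_q]$, and let $\Phi=-\nabla\mathcal F(W_0^TU_0)$.

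As in [1, Appendix F], the softmax at $(W_0,U_0)$ factorizes. On the sentence with words $(\alpha_\ell,\beta_\ell)$, class $k$ has probability $\prod_\ell(T_{c_0c_{\beta_\ell}})_{\alpha_\ell,z_{k\ell}}$. The words of a random sentence are independent with uniform concepts, so each factor has mean $1/q$. Together with (2), this gives
$$\Phi_{(\alpha,\beta),(k,\ell)}=\frac{\mu_\beta}K\,(I-T_{c_0c_\beta})_{\alpha,z_{k\ell}}=\frac{q\lambda c_\beta}{KLc_0}\,\Pi_{\alpha,z_{k\ell}} .$$

Put $\tau=c_0\sqrt{KL/q}$. Let $D_1\in\mathbb R^{q\times n_w}$ have columns $c_\beta\mathbf e_\alpha/\tau$, and let $D_2\in\mathbb R^{q\times KL}$ have columns $c_0\mathbf e_{z_{k\ell}}/\tau$. Both have orthonormal rows, the first by (2). In this notation
$$\Phi=\lambda D_1^T\Pi D_2,\qquad W_0=\tau FD_1,\qquad U_0=\tau FD_2 .$$

For arbitrary $(W,U)$, set $X_1=WD_1^T\Pi$ and $X_2=UD_2^T\Pi$. Then
$$\frac\lambda2\big(\|W\|_F^2+\|U\|_F^2\big)-\langle\Phi,W^TU\rangle_F=\frac\lambda2\big(\|W-X_1D_1\|_F^2+\|U-X_2D_2\|_F^2+\|X_1-X_2\|_F^2\big).$$
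This quantity vanishes at $(W_0,U_0)$. By convexity of $\mathcal F$, the risk of $(W,U)$ exceeds that of $(W_0,U_0)$ by at least this quantity. So $(W_0,U_0)$ is a global minimizer.

Conversely, any minimizer must have $W=XD_1$ and $U=XD_2$ for some $X=X\Pi$, and must achieve equality in the convexity bound. Cross entropy is strictly convex modulo constant vectors. On every sentence, the scores of $(W,U)$ and $(W_0,U_0)$ therefore differ by a constant. Both score vectors sum to zero, so they are equal.

Evaluating on sentences that repeat one word, and on classes that repeat one concept, gives $X^TX=\tau^2\Gamma_*$. The columns of $X/\tau$ are thus equiangular, and $(W,U)$ has the stated form. ∎
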